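# Variational Inference in Location-Scale Families: Exact Recovery of the Mean without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) in a location-scale family is known to recover the mean of a log-concave target $p$ when both $p$ and the base density of the family are even-symmetric. We ask for which targets the mean is recovered *whatever the base*. We answer this in every dimension, assuming only that $p$ has a mean: it happens if and only if every exponential tilt of $p$ is an affine image of $p$. This class contains skewed targets, such as the gamma and Wishart distributions, whose means are not determined by any affine symmetry. We also prove two converses in which only symmetric bases are allowed. On the real line, an analytic, strictly log-concave target whose mean is recovered at all sample sizes must be symmetric or gamma. In Gaussian graphical models, all elliptical families recover the posterior mean of the precision matrix, for all data, if and only if the graph has no induced path or cycle on four vertices.

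## 1 INTRODUCTION

VI replaces a target density $p$ by the member $q$ of a tractable family $\mathcal Q$ that minimizes $\mathrm{KL}(q\|p)$. The family rarely contains $p$, so it matters which features of $p$ survive the approximation.

Margossian and Saul (2025) showed that the mean survives when $p$ is log-concave and even-symmetric and $\mathcal Q$ is a location-scale family with an even-symmetric base. The shape of the base is otherwise almost irrelevant. They also observed that the estimated mean tends to deteriorate as the target becomes skewed.

Skewness need not cause any error, however. Fit a uniform density on $[l,r]\subset[0,\infty)$ to the exponential density $e^{-z}$. The divergence is $(l+r)/2-\log(r-l)$, and it is smallest for the interval $[0,2]$. The variance is wrong by a factor of three, but the mean is exact. It stays exact for any other base with finite divergence. Which targets behave in this way?

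Our first main result answers this question (Theorem 4). The mean is recovered for every base exactly when $p$ is *homogeneous*, meaning that each exponential tilt of $p$ is an affine image of $p$. The result needs no smoothness, log-concavity, or uniqueness of the minimizer. For homogeneous targets, the error in the mean is bounded by the optimization error alone, and linear response gives the exact covariance. Only Gaussians are homogeneous with support $\mathbb R^d$, so the other examples are invisible to analyses that assume full support.

Our remaining results restrict the base to be symmetric. In one dimension, symmetry and homogeneity are the only two sources of exact recovery at all sample sizes (Theorem 8). In Gaussian graphical models, exact recovery is decided by two forbidden subgraphs (Theorem 10).

**Related work.** Margossian, Rankin and Saul (2025) extend the symmetry guarantees to $f$-divergences, unimodal targets and partial symmetries. Marks et al. (2026) and Berthet et al. (2026) treat general groups. These guarantees rest on transformations that *fix* the target. Ours rest on transformations that *move* it along its exponential family. Berthet et al. also express stationarity through a Stein identity, which they use to calibrate the base to a given target. We characterize the targets for which the mean needs no such calibration.

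Katsevich and Rigollet (2024) bound the error of the mean for nearly Gaussian targets. Plummer (2026) relates the leading-order bias of a statistic to its component orthogonal to the tangent space of $\mathcal Q$. Our converse uses the same picture, made rigorous for arbitrary densities. Giordano et al. (2018) show that exact means make linear response exact, and verify this for Gaussian targets.

Exponential families that are invariant under affine groups are classical (Ferguson, 1962; Letac, 1989; Casalis, 1991; Ishi and Kołodziejek, 2019). So are homogeneous convex domains (Vinberg, 1963) and homogeneous graphs (Letac and Massam, 2007). The sufficiency argument below is a relative of Fock's (1930) scaling proof of the virial theorem for variational wave functions. To our knowledge, the equivalence between homogeneity and exactness of VI is new, as are the converses for symmetric bases.

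## 2 PRELIMINARIES

We first fix the variational families, and then define the property of the target that replaces symmetry.

### 2.1 Location-scale families

Write $g_\#q$ for the density of $g(z)$ when $z\sim q$.

**Definition 1.** Let $\mathcal G$ be a closed group of invertible affine maps of $\mathbb R^d$. The family with base density $q_0$ is $\mathcal Q=\{g_\#q_0:g\in\mathcal G\}$. The base is *admissible* if $\mathrm{KL}(q\|p)<\infty$ for some $q\in\mathcal Q$. We say that VI *recovers the mean* if every minimizer of $\mathrm{KL}(q\|p)$ over $\mathcal Q$ has the same mean as $p$.

Minimizers exist for every admissible base (Lemma 11). Suitable choices of $\mathcal G$ give location families, diagonal scales and Cholesky scales. When no group is mentioned, $\mathcal G$ is the full affine group. With a spherically symmetric base, this gives the elliptical families of Margossian and Saul (2025). We call a base *compact* if it is bounded and has bounded support.

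### 2.2 Tilts and homogeneity

Let $\Lambda(\theta)=\log\mathbb E_p\,e^{\theta\cdot z}$ and $\Theta=\{\theta:\Lambda(\theta)<\infty\}$. For $\theta\in\Theta$, the *tilt* of $p$ is
$$p_\theta(z)=e^{\theta\cdot z-\Lambda(\theta)}p(z).$$

**Definition 2.** (Homogeneity.) The density $p$ is *$\mathcal G$-homogeneous* if $\Theta$ is a neighborhood of the origin and each $p_\theta$, $\theta\in\Theta$, equals $g_\#p$ for some $g\in\mathcal G$.

We also need an infinitesimal version. The Lie algebra $\mathfrak g$ of $\mathcal G$ consists of the affine vector fields $X$ whose flows $\exp(tX)$ lie in $\mathcal G$.

**Definition 3.** (Stein functions.) Let $\mathcal T$ be the space of all $s\in L^1(p)$ such that, for some $X\in\mathfrak g$,
$$s\,p=-\operatorname{div}(Xp)\quad\text{in the sense of distributions.}\tag{1}$$

The space $\mathcal T$ is finite-dimensional, and its elements have mean zero under $p$ (Lemma 12).

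### 2.3 Homogeneity and Bayesian inference

Suppose $z$ is the natural parameter of an exponential family. For a fixed prior and sample size, the posteriors from different data sets are tilts of one another. Homogeneity therefore implies that the data change the posterior only through an affine map. If it holds for one data set, it holds for all data sets of that size.

## 3 EXACT RECOVERY FOR EVERY BASE

In this section we characterize the targets whose mean is recovered for every base, and we describe their structure.

### 3.1 Theoretical statement

**Theorem 4 (Exact Recovery for Every Base).** *Let $p$ be any density on $\mathbb R^d$ with a finite mean $\mu$. The following are equivalent.*

*(a) VI recovers the mean for every admissible base.*

*(b) The function $u\cdot(z-\mu)$ lies in $\mathcal T$ for every $u\in\mathbb R^d$.*

*(c) The density $p$ is $\mathcal G$-homogeneous.*

*When they hold, every $q\in\mathcal Q$ with finite divergence satisfies*
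$$\sup_{\theta\in\Theta}\big[\theta\cdot\mathbb E_qz-\Lambda(\theta)\big]\le\mathrm{KL}(q\|p)-\min_{q'\in\mathcal Q}\mathrm{KL}(q'\|p).\tag{2}$$

*Proof.* **(c) implies (a).** Let $q\in\mathcal Q$ have finite divergence. It has a mean, because the Donsker–Varadhan inequality gives $\delta\,\mathbb E_q\|z\|\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^{\delta\|z\|}$, which is finite for small $\delta>0$. If $p_\theta=g_\#p$, then invariance of the divergence under bijections gives
$$\mathrm{KL}(g^{-1}_\#q\,\|\,p)=\mathrm{KL}(q\|p_\theta)=\mathrm{KL}(q\|p)-\theta\cdot\mathbb E_qz+\Lambda(\theta).\tag{3}$$
Since $g^{-1}_\#q\in\mathcal Q$, eq. (2) follows. If $q$ is a minimizer, then $\theta\cdot\mathbb E_qz-\Lambda(\theta)$ is maximal at $\theta=0$. Hence $\mathbb E_qz=\nabla\Lambda(0)=\mu$.

**(a) implies (b).** Suppose $\ell(z)=u\cdot(z-\mu)$ is not in $\mathcal T$. Since $\ell$ and all Stein functions have mean zero, $\ell$ is not in the span of $\mathcal T$ and the constants. By the Hahn–Banach theorem, there is a bounded function $h$ with
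$$\mathbb E_ph=0,\qquad\mathbb E_p[hs]=0\ \text{ for all }s\in\mathcal T,\tag{4}$$
and $\mathbb E_p[h\ell]=1$.

Take $q_\varepsilon=(1+\varepsilon h)p$ as the base. Lemma 13 shows that VI cannot correct such a perturbation to first order. Precisely, along a sequence $\varepsilon\to0$ there are minimizers $q^*_\varepsilon=\exp(-X_\varepsilon)_\#q_\varepsilon$ with $X_\varepsilon=o(\varepsilon)$. Therefore
$$\mathbb E_{q^*_\varepsilon}\ell=\mathbb E_{q_\varepsilon}\ell+o(\varepsilon)=\varepsilon+o(\varepsilon).$$
This is nonzero for small $\varepsilon$, contradicting (a).

**(b) implies (c).** Choose fields $X_u(z)=c_u+B_uz$ in $\mathfrak g$, depending linearly on $u$, that satisfy eq. (1) with $s=u\cdot(z-\mu)$. By Lemma 12,
$$\exp(X_u)_\#p=p_{\theta(u)},\qquad\theta(u)=\int_0^1e^{-tB_u^\top}u\,dt.\tag{5}$$
The map $\theta(u)=u+O(\|u\|^2)$ is a local diffeomorphism at zero. Hence the set
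$$\Theta_0=\{\theta\in\Theta:p_\theta=g_\#p\text{ for some }g\in\mathcal G\}$$
contains a neighborhood of zero. It is also open. Indeed, if $p_\theta=g_\#p$ and $g$ has linear part $A$, then $g_\#p_\eta=p_{\theta+A^{-\top}\eta}$ for small $\eta$.

Now fix $\theta\in\Theta$. By dominated convergence, $t\mapsto p_{t\theta}$ is continuous from $[0,1]$ to $L^1$, so $\int\sqrt{p_{t\theta}\,p}$ has a positive lower bound. Suppose $t_j\to t$ and $p_{t_j\theta}=(g_j)_\#p$. By Lemma 11, the $g_j$ have a limit point $g\in\mathcal G$, and then $p_{t\theta}=g_\#p$. Thus $\{t\in[0,1]:t\theta\in\Theta_0\}$ is nonempty, open and closed. It follows that $\Theta=\Theta_0$, and in particular that $\Theta$ is open. ∎

**Remark 5.** By eq. (5), small tilts are produced by maps close to the identity. Eq. (3) therefore shows that every *local* minimizer with finite divergence also has the exact mean. The argument from eq. (3) applies as well to any statistic $T(z)$. If the normalized density $e^{\theta\cdot T}p$ is a $\mathcal G$-image of $p$ for all small $\theta$, then every minimizer satisfies $\mathbb E_qT=\mathbb E_pT$.

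Next we describe the homogeneous densities.

**Proposition 6.** *Let $p$ be homogeneous. Its support is the closure of an open convex set whose affine automorphisms act transitively. Either $p$ is Gaussian, or some projection $v\cdot z$ has a shifted gamma distribution. In particular, only Gaussians have support $\mathbb R^d$.*

*Proof.* Let $\Omega$ be the interior of the convex hull of the support. Since $\Theta$ is open, the mean map $m=\nabla\Lambda$ sends $\Theta$ onto $\Omega$ (Barndorff-Nielsen, 1978, Theorem 9.2). A map $g$ with $g_\#p=p_\theta$ preserves the support and sends $\mu$ to $m(\theta)$. So the affine maps preserving the support act transitively on $\Omega$. The support has positive volume, so it meets $\Omega$ and therefore contains it.

Now standardize $p$ to have mean zero and covariance $I$. Eq. (1) implies $(s-\theta\cdot X)p_\theta=-\operatorname{div}(Xp_\theta)$. For a polynomial $s\in\mathcal T$, Lemma 12(iii) then gives
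$$\mathbb E_{p_\theta}s=\theta\cdot X(m(\theta)).\tag{6}$$
Take $s=u\cdot z$ and $X=X_u$. Since $m(\theta)=\theta+O(\|\theta\|^2)$, the first-order terms give $c_u=u$. Define a matrix $R(\theta)$, linear in $\theta$, by $u\cdot R(\theta)y=\theta\cdot B_uy$. Eq. (6) becomes $m=\theta+R(\theta)m$, so for small $\theta$,
$$m(\theta)=(I-R(\theta))^{-1}\theta.$$
Its quadratic term $R(\theta)\theta$ equals $\nabla P(\theta)$, where $P$ is the cubic Taylor term of $\Lambda$.

If $P=0$, then $m(\theta)=\theta$ and $p$ is Gaussian. Otherwise, let $v$ maximize $P$ on the unit sphere. Then $R(v)v=cv$ with $c=3P(v)>0$, and for small $t$,
$$m(tv)=\frac{t}{1-ct}\,v.\tag{7}$$
Thus $\frac{d}{dt}\Lambda(tv)=t/(1-ct)$. This identifies $v\cdot z$ as a centered gamma variable with shape $c^{-2}$ and scale $c$. ∎

For elliptical targets and bases, Margossian and Saul (2025) also recover the covariance up to a scalar. The next result settles the corresponding question for arbitrary bases.

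**Corollary 7 (Recovery of Covariance).**

*(i) Let $p$ be $\mathcal G$-homogeneous, fix an admissible base, and let $\hat m(\theta)$ be the mean returned by VI for the target $p_\theta$. Then the linear response estimate $\nabla\hat m(0)$ equals the covariance of $p$.*

*(ii) Let $d\ge2$, let $\mathcal G$ be the full affine group, and let $p$ have finite second moments. Every minimizer, for every admissible base, has the exact mean and the exact covariance up to a scalar if and only if $p$ is Gaussian.*

*Proof.* Each tilt of a $\mathcal G$-homogeneous density is $\mathcal G$-homogeneous. Hence $\hat m=\nabla\Lambda$, which proves (i).

For Gaussian $p$, part (ii) follows from Remark 5 with $T=(z,zz^\top)$. Conversely, suppose $p$ has the stated property. It is homogeneous by Theorem 4, and we standardize it as above.

Let $f(z)=z^\top Fz$ with $F$ symmetric and traceless. If $f\notin\mathcal T$, choose $h$ satisfying eq. (4) and $\mathbb E_p[hf]=1$. The minimizers of Lemma 13 then have $\operatorname{tr}(F\operatorname{Cov}_{q^*_\varepsilon})=\varepsilon+o(\varepsilon)$, so their covariance is not a multiple of $I$. Hence $f\in\mathcal T$.

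The same argument applies to each $p_\theta$, which is an affine image of $p$. The Stein functions of $p_\theta$ and $p$ that come from a given field differ by an affine function. So $\mathcal T$ contains $z^\top Fz-\operatorname{tr}F$ whenever $\operatorname{tr}(F\nabla^2\Lambda(\theta))=0$ for some $\theta$.

Suppose $\nabla^2\Lambda(\theta)=\lambda(\theta)I$ for all $\theta$. For $i\ne j$ we get $\partial_j\lambda=\partial_i(\partial_i\partial_j\Lambda)=0$, so $p$ is Gaussian. Otherwise $p$ is not Gaussian, and the matrices $F$ above include two distinct hyperplanes, which span all symmetric matrices. Then $(v\cdot z)^2-1\in\mathcal T$ for the vector $v$ in eq. (7). By eq. (6), some affine field $X$ satisfies
$$\frac{1+t^2}{(1-ct)^2}-1=t\,v\cdot X\Big(\frac{tv}{1-ct}\Big)$$
for small $t$, and hence as an identity of rational functions. The left side has a double pole at $t=1/c$ and the right side does not, a contradiction. ∎

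### 3.2 Illustrative examples

**Gamma target.** Tilting a gamma density changes its rate, which amounts to rescaling $z$. VI therefore recovers its mean with a uniform, log-normal, bimodal, or any other admissible base. For shape $k$ and $\rho=\mathbb E_qz/\mu$, eq. (2) says that $k(\rho-1-\log\rho)$ is at most the optimization error.

**Wishart target.** Let $p(K)\propto|K|^ne^{-\operatorname{tr}(DK)}$ on positive-definite matrices. Tilts change $D$, and the maps $K\mapsto AKA^\top$ produce every such change. So $p$ is homogeneous. Its affine symmetries cannot explain this exactness. They preserve the cone, so they are linear and fix every multiple of the mean.

A Gaussian base is not admissible for these two targets, because it does not fit inside their support. The next two examples show what the argument gives for Gaussian VI.

**Regression with unknown noise.** The conjugate posterior has $\tau\sim\text{Gamma}(k,\rho)$, with rate $\rho$, and $\beta\mid\tau\sim\mathcal N(\hat\beta,(\tau M)^{-1})$. Tilting by $T=(\tau\beta,\tau)$ changes only $(\hat\beta,\rho)$, say to $(\hat\beta',\rho/s)$. The same change is produced by
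$$\tau\mapsto s\tau,\qquad\beta\mapsto\hat\beta'+(\beta-\hat\beta)/\sqrt s.$$
This map is linear in $(\tau\beta,\tau)$, so the posterior of the natural parameters is homogeneous. It is also a diagonal affine map of $(\beta,\log\tau)$. By Remark 5, Gaussian VI in those coordinates, factorized or not, recovers $\mathbb E_p\tau$ exactly.

**Funnel.** Let $\tau\sim\mathcal N(0,1)$ and $x\mid\tau\sim\mathcal N(0,e^{2\tau}M)$. Margossian, Rankin and Saul (2025) use partial symmetry to recover the mean of $x$, but that symmetry says nothing about $\tau$. The map $(\tau,x)\mapsto(\tau+t,e^tx)$ tilts the funnel by $e^{t\tau}$. Hence Gaussian VI recovers the mean of $\tau$ as well.

## 4 EXACT RECOVERY FOR EVEN BASES

The converse in Theorem 4 allows asymmetric bases. With even bases only, symmetric targets are recovered too. We now show that on the real line nothing else is recovered at all sample sizes.

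### 4.1 Theoretical statement

Let $p^{(n)}\propto e^{-nV}$ on an open interval $\Omega$. Under a flat prior, this is the posterior from $n$ copies of a data set with negative log likelihood $V$.

**Theorem 8 (Symmetric or Gamma).** *Let $V$ be real-analytic on $\Omega$, with $V''>0$ and a minimizer $z_0\in\Omega$. The following are equivalent.*

*(a) For infinitely many positive integers $n$, VI recovers the mean of $p^{(n)}$ for every even compact base.*

*(b) The same holds for every $n>0$.*

*(c) The density $p^{(1)}$ is even-symmetric about some point, or is an affine image of a gamma density.*

*Proof.* Let $\zeta\sim q_0$. Up to a constant, the objective at location $\nu$ and scale $\sigma>0$ is the strictly convex function
$$F(\nu,\sigma)=n\,\mathbb EV(\nu+\sigma\zeta)-\log\sigma.$$
If $p^{(1)}$ is symmetric, then $F$ is symmetric in $\nu$ about the same point, and the mean is recovered as in Margossian and Saul (2025). The gamma case follows from Theorem 4. So (c) implies (b), which implies (a).

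Assume (a). The mean $\mu_n$ of $p^{(n)}$ tends to $z_0$. Fix $\delta>0$ with $[z_0-2\delta,z_0+2\delta]\subset\Omega$, and take a large $n$ for which recovery holds. For $|y|\le\delta$, write $nV(\mu_n+y)=E(y)+O(y)$ with $E$ even and $O$ odd. The function $f(y)=yE'(y)-1$ is strictly increasing on $[0,\delta]$, and $f(0)<0<f(\delta)$ for large $n$.

Let $q_0$ be an even compact base supported in $[-\delta,\delta]$ with $\int fq_0=0$. Then $\partial_\sigma F(\mu_n,1)=0$, so $\sigma=1$ is the optimal scale at $\nu=\mu_n$. By assumption the global minimizer has $\nu=\mu_n$, so it is $(\mu_n,1)$. Consequently $\int O'q_0=\partial_\nu F(\mu_n,1)=0$.

Now concentrate $q_0$ near points $\pm y_1,\pm y_2$ with $f(y_1)<0<f(y_2)$, choosing the weights so that $\int fq_0=0$. In the limit, $O'(y_1)/f(y_1)=O'(y_2)/f(y_2)$. Thus, for some constant $\lambda_n$,
$$O'(y)=\lambda_n\big(yE'(y)-1\big).\tag{8}$$
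Write $V_k$ for the $k$th derivative of $V$. Comparing Taylor coefficients in eq. (8) gives, at the point $\mu_n$,
$$nV_1=-\lambda_n,\qquad V_{2k+1}=2k\lambda_nV_{2k}\quad(k\ge1).\tag{9}$$

Suppose some $\lambda_n$ vanishes. By analyticity, $V$ is even about $\mu_n$ on $\Omega\cap(2\mu_n-\Omega)$. Any remaining part of $\Omega$ would lie on one side of $\mu_n$ and shift the mean away from $\mu_n$. So there is no such part, and $p^{(1)}$ is symmetric.

Otherwise $V_1(\mu_n)\ne0$, so the points $\mu_n$ differ from $z_0$ and accumulate there. Eliminating $\lambda_n$ from eq. (9) gives $V_2V_{2k+1}=kV_3V_{2k}$ at these points, and hence on all of $\Omega$. Equivalently, $V_{2k}/V_2^k$ is constant for each $k$. In particular $V_4=cV_2^2$, and differentiating twice gives
$$V_6/V_2^3=2c\,V_3^2/V_2^3+2c^2.\tag{10}$$

If $c\ne0$, eq. (10) shows that $V_2^{-1/2}$ has constant slope. The slope is nonzero, since $V_4\neq0$. After an affine change of variable, $V=z-a\log z$ up to a constant, on an interval $(l,r)\subseteq(0,\infty)$. Eq. (9) then gives $\mu_n=a+1/n$. By integration by parts, this is the mean of $p^{(n)}$ exactly when $z^{na+1}e^{-nz}$ has equal limits at $l$ and $r$. If $0<l<r<\infty$, that holds for at most one $n$. If exactly one of $l=0$ and $r=\infty$ holds, it fails for all $n$. So $(l,r)=(0,\infty)$, and $p^{(1)}$ is gamma.

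It remains to exclude $c=0$. In that case $V$ is a cubic polynomial, and $V_3\ne0$ by eq. (9). Put $y=z-\mu_n$ and $H=nV_2(\mu_n)$. Eq. (9) gives $nV'=-\lambda_n+Hy+\lambda_nHy^2$, so on $\Omega$,
$$-\frac{d}{dz}\Big[(1-\lambda_ny)\,p^{(n)}\Big]=\Big[(H+\lambda_n^2)\,y-\lambda_n^2H\,y^3\Big]p^{(n)}.$$
Integrate over $\Omega$. The boundary terms are exponentially small in $n$, and $\mathbb Ey=0$. Hence $\lambda_n^2H\,\mathbb Ey^3$ is exponentially small. But $\lambda_n\to V_3/(2V_2(z_0))\ne0$, and Laplace's method gives $\mathbb Ey^3\sim-V_3/(n^2V_2(z_0)^3)$. This is a contradiction. ∎

**Remark 9.** If $\Omega=\mathbb R$, a single $n$ suffices, and $V$ need only be differentiable and strictly convex. Taking $\delta$ arbitrarily large gives eq. (8) for all $y$. For large $y$ we have $V'(\mu_n+y)>0>V'(\mu_n-y)$, so $|O'(y)|<E'(y)$. Dividing eq. (8) by $E'(y)$ and letting $y\to\infty$ forces $\lambda_n=0$. For such targets, the symmetry condition of Margossian and Saul (2025) is therefore necessary for recovery with every even base.

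### 4.2 Illustrative examples

**Poisson counts.** Under a flat prior, the posterior of a Poisson rate is gamma. Its mean is recovered for every data set, however small the counts.

**Binary outcomes.** Under a flat prior, with at least one success and one failure, the posterior of a success probability satisfies the hypotheses of Theorem 8. It is never gamma, and it is symmetric only when successes and failures are equal in number. Any unbalanced data set of this kind, replicated often enough, defeats some even base.

## 5 EXACT RECOVERY IN GRAPHICAL MODELS

We now consider elliptical families in higher dimensions. Here the converse applies to one fixed base at a time.

### 5.1 Theoretical statement

Let $\Gamma$ be a graph on $r$ vertices. Let $L$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $\Gamma$, and let $d=\dim L$. The conjugate posterior of the precision matrix in the Gaussian graphical model has the form
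$$p_{n,D}(K)\propto|K|^ne^{-\operatorname{tr}(DK)},\qquad K\in L,\ K\succ0,$$
where $n>0$ and $D\succ0$. Each observation $x$ adds $\frac12$ to $n$ and $\frac12xx^\top$ to $D$. Rescaling $D$ does not affect exactness, and with $r$ or more observations every $D$ arises up to scale.

Let $N[u]$ consist of the vertex $u$ and its neighbors. Call an edge $uv$ *unnested* if both $I_u=N[u]\setminus N[v]$ and $I_v=N[v]\setminus N[u]$ are nonempty. Such an edge exists exactly when $\Gamma$ has an induced path or cycle on four vertices.

For a spherically symmetric base scaled to have covariance $I$, define the kurtosis $\kappa=\mathbb E\|\zeta\|^4/(d(d+2))$.

**Theorem 10 (Exact Recovery of the Precision Matrix).**

*(a) If $\Gamma$ has no induced path or cycle on four vertices, then VI recovers the mean of $p_{n,D}$ for all $n$, all $D$ and every admissible base.*

*(b) Otherwise, let $uv$ be an unnested edge. Put $a=|I_u|$ and $b=|I_v|$, and let $k$ be the number of edges between $I_u$ and $I_v$. Fix a spherically symmetric compact base with $\kappa\ne1-k/(ab)$. Then for all large $n$ there is a $D$ for which VI does not recover the mean of $p_{n,D}$.*

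*Proof.* **(a)** Let $B=e_ie_j^\top$, where $N[j]\subseteq N[i]$. The field $K\mapsto BK+KB^\top$ maps $L$ into $L$. Its flow $K\mapsto e^{tB}Ke^{tB^\top}$ preserves positive definiteness and multiplies $|K|$ by a constant. It therefore sends $p_{n,D}$ to $p_{n,D_t}$ with $D_t=e^{-tB^\top}De^{-tB}$. Differentiating at $t=0$ shows that the centered version of $(KD)_{ji}$ lies in $\mathcal T$.

By Theorem 4, it suffices to show that these linear functions of $K$ span the dual of $L$. Suppose they all vanish at some nonzero $K\in L$. Among the nonzero rows of $K$, choose row $j$ with $|N[j]|$ smallest. If $K_{ij}\ne0$, then row $i$ is nonzero and $i\in N[j]$. Since no edge is unnested, $N[j]\subseteq N[i]$. Hence
$$(KDK)_{jj}=\sum_i(KD)_{ji}K_{ij}=0,$$
which contradicts $D\succ0$.

**(b)** Let $G_n(D)=\min_{q\in\mathcal Q}\mathrm{KL}(q\|p_{n,D})$. We first show that exact recovery for all $D$ forces $G_n$ to be constant. If the minimizer $q_D$ has the exact mean, then
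$$G_n(D')\le\mathrm{KL}(q_D\|p_{n,D'})=G_n(D)+\mathrm{KL}(p_{n,D}\|p_{n,D'}),$$
because $\log(p_{n,D}/p_{n,D'})$ is affine in $K$. The last term is $O(\|D-D'\|^2)$, locally uniformly. Exchanging $D$ and $D'$ shows that $G_n$ has zero derivative everywhere.

Next we expand $G_n$. Fix a positive-definite $\hat K\in L$, and put $D=n\hat K^{-1}$ and $\varepsilon=n^{-1/2}$. Substitute $K=\hat K^{1/2}(I+\varepsilon W)\hat K^{1/2}$. Then $W$ lies in $\hat L=\hat K^{-1/2}L\hat K^{-1/2}$, which we equip with the trace inner product. Its density is proportional to $e^{-U}$, where
$$U(W)=n\big[\varepsilon\operatorname{tr}W-\log|I+\varepsilon W|\big]=\tfrac12\operatorname{tr}W^2-\tfrac\varepsilon3\operatorname{tr}W^3+\tfrac{\varepsilon^2}4\operatorname{tr}W^4+O(\varepsilon^3).$$
For an orthonormal basis $(W_i)$ of $\hat L$, put $\omega_i=\sum_j\operatorname{tr}(W_iW_j^2)$ and
$$M_3=\sum_{i,j,l}\big[\operatorname{tr}(W_iW_jW_l)\big]^2,\qquad M_4=\sum_{i,j}\big[2\operatorname{tr}(W_i^2W_j^2)+\operatorname{tr}(W_iW_jW_iW_j)\big].$$
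For a standard Gaussian $W$ on $\hat L$, Wick's formula gives $\mathbb E\operatorname{tr}W^4=M_4$ and $\mathbb E(\operatorname{tr}W^3)^2=6M_3+9\|\omega\|^2$. By Laplace's method,
$$\log\int e^{-U}=\tfrac d2\log2\pi+\varepsilon^2\Big[\tfrac13M_3+\tfrac12\|\omega\|^2-\tfrac14M_4\Big]+o(\varepsilon^2).\tag{11}$$

Apart from the entropy of the base, the rest of the divergence is $\mathbb EU(\nu+A\zeta)-\log|A|$, where $A$ is a positive-definite operator on $\hat L$. This expression is convex in $(\nu,A)$. Since $\zeta$ is bounded, it is also smooth in $(\varepsilon,\nu,A)$ near $(0,0,I)$. At $\varepsilon=0$ it has a nondegenerate minimum at $(0,I)$. By the implicit function theorem and convexity, the global minimizer depends smoothly on small $\varepsilon$.

The term of order $\varepsilon$ vanishes when $\nu=0$, and its gradient in $\nu$ at $(0,I)$ is $-\varepsilon\omega$. Hence the minimizer has $\nu=\varepsilon\omega+O(\varepsilon^2)$ and $A=I+O(\varepsilon^2)$. The fourth moments of $\zeta$ are $\kappa$ times the Gaussian ones, so the minimum is
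$$\tfrac d2+\varepsilon^2\Big[\tfrac\kappa4M_4-\tfrac12\|\omega\|^2\Big]+o(\varepsilon^2).$$
Combining this with eq. (11), we obtain
$$G_n(n\hat K^{-1})=\mathrm{KL}\big(q_0\,\|\,\mathcal N(0,I)\big)+\frac1n\Big[\frac{\kappa-1}4M_4+\frac13M_3\Big]+o(1/n).\tag{12}$$

Finally we evaluate the bracket at $\hat K_t=I-t(e_ue_v^\top+e_ve_u^\top)$, for $|t|<1$. Let $\alpha$ and $\beta$ be the unit vectors along $\hat K_t^{-1/2}e_u$ and $\hat K_t^{-1/2}e_v$. They lie in the plane $\Pi$ spanned by $e_u$ and $e_v$, and $\alpha\cdot\beta=t$.

Let $L_0$ consist of the matrices in $L$ that vanish on the edges from $u$ to $I_u$ and from $v$ to $I_v$. This space is invariant under congruence by invertible maps that act on $\Pi$ and fix $\Pi^\perp$. So $\hat L$ is the orthogonal sum of $L_0$ and the span of the orthonormal matrices
$$Y_w=\frac{\alpha e_w^\top+e_w\alpha^\top}{\sqrt2}\quad(w\in I_u),\qquad Z_x=\frac{\beta e_x^\top+e_x\beta^\top}{\sqrt2}\quad(x\in I_v).$$
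In $M_3$ and $M_4$, the sum of the terms containing no $Z_x$ does not depend on $t$, since a rotation of $\Pi$ takes $\alpha$ to $e_u$. The same is true of the terms containing no $Y_w$, and of those containing neither.

The remaining terms are determined by $Y_wZ_x=\frac t2e_we_x^\top$. This identity gives
$$\operatorname{tr}(Y_w^2Z_x^2)=\tfrac14t^2,\qquad\operatorname{tr}(Y_wZ_xY_wZ_x)=0,\qquad\operatorname{tr}(Y_wZ_xW_i)=\tfrac t2(W_i)_{xw}.$$
Only basis elements in $L_0$ have a nonzero $(x,w)$ entry. The sum $\sum_i(W_i)_{xw}^2$ equals $\frac12$ if $xw$ is an edge and zero otherwise. Counting orderings, we find
$$M_4=\text{const}+ab\,t^2,\qquad M_3=\text{const}+\tfrac34k\,t^2.$$
By eq. (12),
$$G_n(n\hat K_t^{-1})-G_n(nI)=\frac{t^2}{4n}\big[(\kappa-1)ab+k\big]+o(1/n).$$
For $t=\frac12$ and large $n$ this is nonzero. Thus $G_n$ is not constant, and recovery fails for some $D$. ∎

### 5.2 Illustrative examples

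**Paths.** For a Gaussian Markov chain on three variables, every admissible base recovers the posterior mean of the precision matrix, for every data set. On four variables, the middle edge has $a=b=1$ and $k=0$. Every spherical compact base with $\kappa\ne1$ then fails on some data set. One such base is the uniform density on a ball, for which $\kappa=(d+2)/(d+4)$.

**The four-cycle.** Here $a=b=k=1$, so the excluded value is $\kappa=0$. No base has this kurtosis. Hence every spherical compact base fails on some data set.

## 6 DISCUSSION

We have identified a second mechanism for exact recovery in VI. A symmetry of the target determines the mean when the base shares that symmetry. Homogeneity determines the mean for every admissible base, and it is the only property that does so. Measures of asymmetry alone therefore cannot predict the error of VI: a gamma density can be arbitrarily skewed and still have its mean recovered.

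The results also bear on the choice of coordinates. When the posterior is homogeneous, VI is exact for the mean of the natural parameters. A nonlinear reparameterization keeps this guarantee if the tilting maps remain affine, as in the regression example. The exact quantity is then still the mean of the natural parameters, and not in general the mean of the new coordinates.

Two questions remain open. Theorem 10(b) leaves at most one value of the kurtosis undecided for each graph. We also do not know whether, in a general exponential family, exact recovery for all data and all *spherical* bases forces homogeneity. Theorem 10 shows that it does for Gaussian graphical models.

## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Berthet, Q., Bartlett, P., Elie, R. and Wu, Y.-H. (2026). Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.

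Casalis, M. (1991). Familles exponentielles naturelles sur $\mathbb R^d$ invariantes par un groupe. *International Statistical Review* 59.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics* 33.

Fock, V. (1930). Bemerkung zum Virialsatz. *Zeitschrift für Physik* 63.

Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research* 19.

Ishi, H. and Kołodziejek, B. (2019). Characterization of the Riesz exponential family on homogeneous cones. *Colloquium Mathematicum* 158.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

Letac, G. (1989). A characterization of the Wishart exponential families by an invariance property. *Journal of Theoretical Probability* 2.

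Letac, G. and Massam, H. (2007). Wishart distributions for decomposable graphs. *Annals of Statistics* 35.

Margossian, C. C., Rankin, I. E. and Saul, L. K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064.

Margossian, C. C. and Saul, L. K. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*. arXiv:2410.11067.

Marks, D., Paccagnan, D. and van der Wilk, M. (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Vinberg, E. B. (1963). The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society* 12.

## A SUPPORTING PROOFS

We first record two standard facts about affine actions. We then prove the perturbation lemma used in Theorem 4 and Corollary 7.

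**Lemma 11.** *For densities $p,q$ and $\delta>0$, the set $\{g\in\mathcal G:\int\sqrt{(g_\#q)\,p}\ge\delta\}$ is compact. For every admissible base, $\mathrm{KL}(\cdot\|p)$ attains its minimum over $\mathcal Q$.*

*Proof.* For $g$ with linear part $A$, put $U_gf=|\det A|^{-1/2}f\circ g^{-1}$. This is a strongly continuous unitary action on $L^2$, and $U_g\sqrt q=\sqrt{g_\#q}$. It suffices to show that $\langle U_gf_1,f_2\rangle\to0$ as $g$ leaves compact sets.

By density and scaling, we may assume that $|f_1|$ and $|f_2|$ are bounded by the indicator of a ball $\mathcal B$ of radius $R$. If $A$ has singular values $\sigma_i$, then $g\mathcal B\cap\mathcal B$ lies in a box with sides $2R\min(1,\sigma_i)$. Hence
$$|\langle U_gf_1,f_2\rangle|\le(2R)^d\prod_i\min\big(\sigma_i^{1/2},\sigma_i^{-1/2}\big).$$
This tends to zero if any $\sigma_i$ tends to zero or infinity. If the $\sigma_i$ stay bounded, then $g\mathcal B\cap\mathcal B$ is empty for large translations. This proves compactness.

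Jensen's inequality gives $\mathrm{KL}(q\|p)\ge-2\log\int\sqrt{qp}$. The objective is lower semicontinuous in $g$, so its sublevel sets are compact and its minimum is attained. ∎

**Lemma 12.** *Let $p$ be a density and $X$ an affine vector field.*

*(i) If $X_j$ are affine fields, $t_j\to0$ and $X_j/t_j\to X$, then $(\exp(X_j)_\#p-p)/t_j\to-\operatorname{div}(Xp)$ as distributions.*

*(ii) If $-\operatorname{div}(Xp)=\ell p$ with $\ell$ affine, then $\exp(tX)_\#p=e^{\ell_t}p$, where $\ell_t=\int_0^t\ell\circ\exp(-t'X)\,dt'$.*

*(iii) If $-\operatorname{div}(Xp)=sp$ with $s\in L^1(p)$, then $\mathbb E_ps=0$.*

*Proof.* Let $f$ be smooth with compact support. Then $(f\circ\exp(X_j)-f)/t_j\to X\cdot\nabla f$ uniformly, which gives (i).

For (ii), put $f_t=(fe^{-\ell_t})\circ\exp(tX)$. Then $\partial_tf_t=X\cdot\nabla f_t-\ell f_t$, whose integral against $p$ vanishes by hypothesis. So $\int f_tp=\int fp$ for all $f$, which is the claim.

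For (iii), test against $\chi(z/R)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. The function $X\cdot\nabla[\chi(z/R)]$ is bounded uniformly in $R\ge1$ and vanishes for $\|z\|<R$. Let $R\to\infty$. ∎

**Lemma 13.** *Let $h$ be bounded and satisfy eq. (4), and let $q_\varepsilon=(1+\varepsilon h)p$. Along some sequence $\varepsilon\downarrow0$ there are fields $X_\varepsilon\in\mathfrak g$ with $X_\varepsilon=o(\varepsilon)$ such that $\exp(-X_\varepsilon)_\#q_\varepsilon$ minimizes $\mathrm{KL}(\cdot\|p)$ over the family with base $q_\varepsilon$.*

*Proof.* For small $\varepsilon$, the base $q_\varepsilon$ is an admissible density. By Lemma 11, some $(g_\varepsilon^{-1})_\#q_\varepsilon$ is a minimizer. Put
$$\varphi=\sqrt p,\qquad p^\varepsilon=(g_\varepsilon)_\#p,\qquad\psi_\varepsilon=(\sqrt{p^\varepsilon}-\varphi)/\varepsilon.$$
Optimality and the inequality $\log x\ge2(1-x^{-1/2})$ give
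$$\begin{aligned}0&\ge\mathrm{KL}(q_\varepsilon\|p^\varepsilon)-\mathrm{KL}(q_\varepsilon\|p)=\int q_\varepsilon\log\frac p{p^\varepsilon}\\&\ge2\int(1+\varepsilon h)\big(\varphi^2-\varphi\sqrt{p^\varepsilon}\big)=\varepsilon^2\Big(\|\psi_\varepsilon\|_2^2-2\langle h\varphi,\psi_\varepsilon\rangle\Big).\end{aligned}\tag{13}$$
Hence $\|\psi_\varepsilon\|_2\le2\|h\|_\infty$, and so $\|p^\varepsilon-p\|_1=O(\varepsilon)$.

Let $\mathcal H=\{g\in\mathcal G:g_\#p=p\}$. This is a closed subgroup, and by Lemma 12 its Lie algebra is $\mathfrak h=\{X\in\mathfrak g:\operatorname{div}(Xp)=0\}$. Fix a linear complement $\mathfrak m$ of $\mathfrak h$ in $\mathfrak g$.

By Lemma 11, the maps $g_\varepsilon$ converge along a sequence to an element of $\mathcal H$. Multiplying $g_\varepsilon$ on the right by an element of $\mathcal H$ affects neither $p^\varepsilon$ nor optimality. The map $(X,Y)\mapsto\exp(X)\exp(Y)$ from $\mathfrak m\times\mathfrak h$ to $\mathcal G$ is a local diffeomorphism at zero. We may therefore take $g_\varepsilon=\exp(X_\varepsilon)$ with $X_\varepsilon\in\mathfrak m$ and $X_\varepsilon\to0$.

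We claim that $X_\varepsilon=O(\varepsilon)$. Otherwise, along a subsequence, $\|X_\varepsilon\|/\varepsilon\to\infty$ and $X_\varepsilon/\|X_\varepsilon\|\to Y\in\mathfrak m$ with $Y\ne0$. Then $(p^\varepsilon-p)/\|X_\varepsilon\|\to0$ in $L^1$. Lemma 12(i) gives $Y\in\mathfrak h$, a contradiction.

Pass to a subsequence along which $X_\varepsilon/\varepsilon\to X\in\mathfrak m$ and $\psi_\varepsilon\to\psi$ weakly in $L^2$. We have $(p^\varepsilon-p)/\varepsilon=\psi_\varepsilon(\sqrt{p^\varepsilon}+\varphi)$, and $\sqrt{p^\varepsilon}\to\varphi$ strongly. Taking limits with Lemma 12(i) gives
$$-\operatorname{div}(Xp)=2\psi\varphi.$$
Thus $s=2\psi/\varphi$, defined where $p>0$, belongs to $\mathcal T$. By eq. (4), $2\langle h\varphi,\psi\rangle=\mathbb E_p[hs]=0$. Eq. (13) now forces $\|\psi_\varepsilon\|_2\to0$, so $\psi=0$. Therefore $X\in\mathfrak h\cap\mathfrak m=\{0\}$, which means that $X_\varepsilon=o(\varepsilon)$. ∎
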